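# Estimating the Maximum Utility of a Binary Forecast with One Covariate and Many Crossing Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polynomial of order $d$ in one covariate gives a binary decision rule that can switch at $d$ freely chosen points. We ask how accurately the highest expected utility of such rules can be estimated from $n$ i.i.d. observations, with bounded utility and no smoothness assumptions. For $n\ge d$, maximized in sample utility has worst case error of order $\sqrt{d/n}$. For large $d$ and $n\ge d\log^4 d$, we show that the minimax error has exact order $\sqrt{d/(n\log d)}$ when the model is correctly specified for the sign of the optimal decision. Under arbitrary misspecification it is larger by at most a factor of order $(\log\log d)^2$. As $d\to\infty$, uniformly consistent estimation is possible in either case if and only if $n\log d/d\to\infty$. The value of the best rule can therefore be learned from samples too small to find a good rule.

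## 1 Introduction

Before paying for a credit score, a lender wants to know what the best use of it would be worth. The same question arises when a hospital considers a diagnostic test or a forecaster considers a more flexible model. In each case the object of interest is a single number, the highest utility that a class of decision rules can attain.

Elliott and Lieli (2010), henceforth EL, make this number the focus of their theory of maximum utility estimation. They observe that a forecasting model need only capture the points where the conditional probability crosses the decision maker's cutoff, and that a polynomial of order $d$ captures $d$ such points. For a fixed model with a unique optimal partition, they give conditions under which maximized sample utility is asymptotically normal around the population maximum. In their simulations, however, it is badly biased. In their Table 1 a cubic rule earns 226% of the utility of the infeasible optimal rule in sample, and 67% out of sample. Su (2021) accounts for such overfitting with complexity penalties when choosing a rule. We ask how much of the bias can be removed when the goal is to estimate the maximum itself.

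The answer is essentially a factor of $\sqrt{\log d}$. For large $d$ and $n\ge d\log^4d$, this is the exact order of the possible gain when the model is correctly specified for the sign. It remains correct up to $(\log\log d)^2$ under any misspecification. We also find the threshold for uniformly consistent estimation, which is $n\gg d/\log d$. By contrast, the minimax regret from choosing a rule has order $\min(1,\sqrt{d/n})$ (Devroye, Györfi and Lugosi (1996, ch. 14)). All results are for one covariate, i.i.d. data and bounded utility.

The closest earlier work is Jiao, Han, Fischer-Hwang and Weissman (2017). They obtain a logarithmic gain in estimating the Bayes error when the covariate takes finitely many values and all rules are allowed. Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011) obtain such gains for $L_1$ norms of smooth functions and of vectors of means. Those problems reduce to sums over cells fixed in advance. Here the crossing points can lie anywhere, and under misspecification all parts of the covariate space compete for a limited number of them. Kong and Valiant (2018) estimate the error of the best linear classifier under a Gaussian logistic model. Blum and Hu (2018) treat our class of rules when the analyst can choose which outcomes to observe.

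Our results also bear on testing whether outcomes follow some rule with $d$ sign changes, using random samples from an unknown distribution. Blais, Ferreira Pinto and Harms (2021) show that order $d/\log d$ observations are necessary. To our knowledge the best previous upper bound was of order $d$. Proposition 2 closes this gap at every fixed accuracy.

Section 2 sets up the problem. Section 3 gives the estimators and their error bounds, which are the main contribution. Section 4 gives lower bounds, which follow from known arguments. Section 5 concludes, and proofs are in the Appendix.

## 2 The Framework and a General Result

Let $Y\in\{-1,1\}$ be the outcome, $X$ the covariate and $p(x)=P(Y=1\mid X=x)$. EL show that the expected utility of a rule $a(x)\in\{-1,1\}$ is an increasing affine function of $E[Wa(X)]$, where
$$W=b(X)[Y+1-2c(X)].$$
The weight $b>0$ and the cutoff $c\in(0,1)$ are known from the utility function.

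**Condition 1** *The $n$ observations are i.i.d., $X$ is scalar, and utility is scaled so that $|W|\le1$.*

The distribution of $X$ is unknown and may have atoms. We wish to estimate
$$S_d^*=\sup_{\deg h\le d}E\{W\,\mathrm{sign}[h(X)]\},$$
which is also the supremum of $E[Wa(X)]$ over rules with at most $d$ sign changes. The next condition, used only where stated, follows from EL's notion of correct specification for the sign.

**Condition 2** *Some rule $a$ with at most $d$ sign changes satisfies $a(X)[p(X)-c(X)]\ge0$ almost surely.*

Let $R(n,d)=\inf_{\hat S}\sup E|\hat S-S_d^*|$, where the supremum is over all distributions and utility functions satisfying Condition 1. Let $R_0(n,d)\le R(n,d)$ be the same risk when Condition 2 is added. Throughout, $d$ exceeds a sufficiently large absolute constant, and $C$ and $\kappa$ denote positive absolute constants that may change between occurrences.

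The in sample maximum has worst case error of order $\min(1,\sqrt{d/n})$. To see that it does no better, let $W=Y$ be a fair sign independent of a continuous $X$, so that $S_d^*=0$. Then choose the better action on each of $\min(n,d)$ consecutive blocks of the sample.

**A normalization.** Our estimators use only the weights $W_i$ and the ranks of the $X_i$, with ties broken at random. We may therefore take $X$ to be uniform on $[0,1]$. Breaking ties turns an atom into an interval on which $E[W\mid X]$ is constant. Utility is linear in the switch points inside such an interval, so they can be moved to its ends and $S_d^*$ is unchanged. Define the signed measure $G(J)=E[W1(X\in J)]$.

**Pricing the crossing points.** Let $Z$ be a finite signed measure on an interval $I$, and put $\|Z\|=\sup_J|Z(J)|$ over subintervals $J$. A *cut* divides $I$ into a left and a right interval, either possibly empty. A rule is described by a starting sign and an ordered list of cuts, with repetitions allowed, and it changes sign at each cut. For a price $\lambda\ge0$, let
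$$M^\lambda_{\sigma\sigma'}(Z,I)=\sup\Big\{\int_I a\,dZ-\lambda\times(\text{number of cuts})\Big\},$$
over rules that start with sign $\sigma$ and end with sign $\sigma'$. Let $T^\lambda$ be the largest of these four values. We omit $I$ when it is clear.

Let $v_j^\sigma(Z)$ be the largest value of $\int a\,dZ$ with starting sign $\sigma$ and $j$ cuts. It is attained, because a cut may fall on either side of an atom. Put
$$S_d(Z)=\max_\sigma v_d^\sigma(Z),\qquad \lambda_\sigma(Z)=\tfrac12\,[v^\sigma_{d+2}(Z)-v^\sigma_d(Z)].$$
Then $S_d^*=S_d(G)$.

**Proposition 1** *(a) With $\sigma'=(-1)^d\sigma$,*
$$v_d^\sigma(Z)=\min_{\lambda\ge0}\,[M^\lambda_{\sigma\sigma'}(Z)+\lambda d].$$
*The minimum is attained at $\lambda_\sigma(Z)$, and $\lambda_\sigma(G)\le2/d$.*

*(b) $|\lambda_\sigma(Z)-\lambda_\sigma(Z')|\le\|Z-Z'\|$.*

*(c) For $\lambda,\lambda'>0$, the difference between any two of the four values $M_{\pm\pm}$ changes by at most $4\|Z-Z'\|+2|\lambda-\lambda'|$ when $(Z,\lambda)$ is replaced by $(Z',\lambda')$.*

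The constants in (b) and (c) do not grow with the number of crossings. These parts are versions of the stability of persistence diagrams (Cohen-Steiner, Edelsbrunner and Harer (2007)) and the Lipschitz property of two-sided reflection (Kruk et al. (2007)). We give short direct proofs.

## 3 Estimating the Maximum Utility

### 3.1 Samples too small to learn the rule

In sample utility would be accurate with $m\gg d$ observations. Our first estimator predicts what such a sample would show, using only $n<m$ observations. The idea is the one used to predict the number of unseen species by Good and Toulmin (1956), Efron and Thisted (1976) and Orlitsky, Suresh and Wu (2016).

Once crossings carry a price, sample utility is nearly additive over blocks of $K$ consecutive observations. The value of a block is
$$\tau(w_1,\dots,w_K)=\max_{a\in\{-1,1\}^K}\Big\{\sum_i a_iw_i-m\lambda\,\#\{i:a_i\ne a_{i+1}\}\Big\}\in[0,K].$$
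Let $\bar\tau(x)$ be its mean given covariates $x_1<\dots<x_K$, and define
$$A_\lambda(z)=\frac{z^{K-1}}K\int_{0<x_1<\dots<x_K<1}e^{-z(x_K-x_1)}\,\bar\tau(x)\,dx. \tag{1}$$
For $z>0$, $KzA_\lambda(z)$ is the expected sum of $\tau$ over all blocks of $K$ consecutive points in a Poisson sample of mean size $z$. Integrating each gap $x_{i+1}-x_i$ over $(0,\infty)$ shows that
$$|A_\lambda(z)|\le(|z|/\mathrm{Re}\,z)^{K-1}\qquad\text{whenever }\mathrm{Re}\,z>0. \tag{2}$$
This bound holds for every distribution. It permits extrapolation from $n$ to a sample size of order $n\log d/K$.

**Proposition 2** *Under Condition 1, for all large $d$ and every $n$,*
$$R(n,d)\le C\Big(\frac d{n\log d}\Big)^{1/5}.$$

When $b=1$ and $c=1/2$ we have $W=Y$, and $(1-S_d^*)/2$ is the smallest misclassification rate among rules with at most $d$ sign changes. So $C\varepsilon^{-5}d/\log d$ observations estimate that rate with expected error at most $\varepsilon$. This gives the testing result mentioned in the Introduction.

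### 3.2 Larger samples

For larger samples we use a decomposition with no approximation error. Arrange intervals in a binary tree with root $[0,1]$ and about $d$ leaves. For a leaf $I$, put $\phi_I^\lambda(Z)=M^\lambda_{++}(Z,I)$. For an interval with left child $I_1$ and right child $I_2$, put
$$\begin{aligned}\phi_I^\lambda&=M^\lambda_{++}(I)-M^\lambda_{++}(I_1)-M^\lambda_{++}(I_2)\\&=\max\big\{0,\ (M^\lambda_{+-}-M^\lambda_{++})(I_1)+(M^\lambda_{-+}-M^\lambda_{++})(I_2)\big\}.\end{aligned} \tag{3}$$
The second line follows by maximizing over the sign at the junction. At the root, also add $M^\lambda_{\sigma\sigma'}-M^\lambda_{++}$. Then
$$M^\lambda_{\sigma\sigma'}(Z)=\sum_I\phi_I^\lambda(Z). \tag{4}$$

By Proposition 1(c), every term above the leaves is Lipschitz in $\|\cdot\|$, however many crossings its interval contains. We smooth each term with noise whose characteristic function has bounded support, as in deconvolution (Stefanski and Carroll (1990)). The smoothed term has an unbiased estimator. Its variance is large, but the errors average out across intervals. We add the noise in Haar coordinates to keep all its interval sums small, a device also used for private range queries by Xiao, Wang and Gehrke (2011).

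**Proposition 3** *Let $d$ be large and $n\ge d\log^4d$.*

*(a) Under Condition 1, $R(n,d)\le C(\log\log d)^2\sqrt{d/(n\log d)}$.*

*(b) Under Conditions 1 and 2, $R_0(n,d)\le C\sqrt{d/(n\log d)}$.*

## 4 Limits to Bias Correction

The following bounds hold even when $W=Y$ and Condition 2 is satisfied.

**Proposition 4** *(a) For large $d$ and $n\ge d\log d$, $R_0(n,d)\ge\kappa\sqrt{d/(n\log d)}$.*

*(b) For every fixed $A>0$, $\liminf_{d\to\infty}\ \inf_{n\le Ad/\log d}R_0(n,d)>0$.*

In the designs used for part (a), the possible crossing points are known. By Proposition 3(b), not knowing them costs only a constant factor when Condition 2 holds and $n\ge d\log^4d$.

Part (b) and Proposition 2 show that, as $d\to\infty$, each of $R(n,d)$ and $R_0(n,d)$ tends to zero if and only if $n\log d/d\to\infty$. When $d/\log d\ll n\ll d$, the maximum utility can thus be estimated uniformly consistently, although no method of choosing a rule has uniformly vanishing regret.

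## 5 Conclusion

With one covariate and i.i.d. data, valuing a class of rules with $d$ crossing points is logarithmically easier than choosing a rule from it. This requires neither smoothness, nor knowledge of the covariate distribution, nor correct specification.

We have not determined whether the factor $(\log\log d)^2$ is needed under misspecification. Nor have we found the exact rate for sample sizes between $d/\log d$ and $d\log^4d$. The estimators are designed to establish rates as $d$ grows, and we make no claim about their performance for small models.

## 6 Appendix: Proofs

In proving the upper bounds we assume that three independent Poisson samples of mean size $n$ are available. Samples of mean size $n/6$ can be drawn from the data except with probability $e^{-\kappa n}$. We truncate all final estimates to $[0,1]$, so this convention affects only constants.

We use two standard facts about Poisson samples (Last and Penrose (2017)). By the *Mecke formula*, an expected sum over tuples of distinct points is an integral against the product of the intensity measures, with the remaining points forming a sample of the same law. By the *Poincaré inequality*, a statistic that changes by at most $t$ when one point is added has variance at most $nt^2$.

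**Proof (Proposition 1).** Fix $\sigma$. Take an optimal list of $j$ cuts for $Z$ and an optimal list of $j'\ge j+2$ cuts for $Z'$. Merge them in order, and track the count from the second list minus the count from the first. When this difference first reaches two, the last two cuts both come from the second list, and the counts before them are equal. Transferring these two cuts to the first list exchanges the signs of the two rules on one interval and changes nothing else. Hence
$$v_{j+2}(Z)+v_{j'-2}(Z')\ge v_j(Z)+v_{j'}(Z')-2\|Z-Z'\|.$$
Taking $j=d$ and $j'=d+2$, and then exchanging $Z$ and $Z'$, proves (b).

Taking $Z=Z'$ and $j'=j+4$ shows that $v_j$ is concave along integers with the parity of $d$. It is also nondecreasing along them. Since $M^\lambda_{\sigma\sigma'}=\sup_j(v_j-\lambda j)$ over these integers, the formula in (a) follows, with minimizer $\lambda_\sigma$. For $Z=G$ the increments $v_{j+2}-v_j$ sum to at most 2, so concavity gives $\lambda_\sigma(G)\le2/d$.

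For (c), take optimal lists for $M^\lambda_{\sigma+}(Z)$ and $M^{\lambda'}_{\sigma-}(Z')$. Their lengths have different parities, so the merged list is nonempty. Transfer its last cut to the other list. This exchanges the signs to the right of that cut, and gives
$$M^\lambda_{\sigma-}(Z)+M^{\lambda'}_{\sigma+}(Z')\ge M^\lambda_{\sigma+}(Z)+M^{\lambda'}_{\sigma-}(Z')-2\|Z-Z'\|-|\lambda-\lambda'|.$$
The same holds with $(Z,\lambda)$ and $(Z',\lambda')$ exchanged, and for the starting sign by reflection. Changing the two signs in turn proves (c). ∎

To measure perturbations, define
$$\chi_\delta(\Delta)=\sup\sum_l(|\Delta(J_l)|-\delta)_+,$$
over finite families of disjoint intervals. Clearly $\chi_{\delta+\delta'}(\Delta+\Delta')\le\chi_\delta(\Delta)+\chi_{\delta'}(\Delta')$. Also
$$\|\Delta\|\le\delta+\chi_\delta(\Delta),\qquad T^\delta(\pm\Delta)\le3[\delta+\chi_\delta(\Delta)]. \tag{5}$$
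For the second bound, summing over the negative intervals of a rule gives $M^\delta_{++}(\Delta)\le\|\Delta\|+2\chi_\delta(\Delta)$, and adding cuts at the ends gives $T^\delta\le M^\delta_{++}+2\delta$. Finally, splitting the price gives
$$M^{\lambda+\delta}(Z)-T^\delta(-\Delta)\le M^\lambda(Z+\Delta)\le M^{\lambda-\delta}(Z)+T^\delta(\Delta) \tag{6}$$
for $\lambda\ge\delta$, where $M$ is any $M_{\sigma\sigma'}$ or $T$.

**Lemma 1** *Let $\hat G$ put mass $W_i/n$ at each point $X_i$ of a Poisson sample of mean size $n$. For an interval $Q$, let $V(Q)=\sup\sum_l|(\hat G-G)(J_l)|^4$ over disjoint subintervals of $Q$.*

*(a) If $Q$ has length at most $\mu$ and $\mu\ge1/n$, then $EV(Q)\le C\mu^2/n^2$. On $Q$, $\chi_\delta(\hat G-G)\le\delta^{-3}V(Q)$.*

*(b) If $n\ge d$ and $\delta=(nd)^{-1/2}$, then $ET^\delta(\hat G-G)\le Cd\delta$ and $E[S_d(\hat G)-S_d^*]^2\le Cd/n$.*

**Proof.** Lépingle's (1976) inequality, combined with Doob's, applies to any càdlàg martingale started at zero. It bounds the expected supremum of sums of fourth powers of disjoint increments by $C$ times the fourth moment of the terminal value. Cumulating $\hat G-G$ along $Q$ gives such a martingale, with terminal fourth moment at most $3\mu^2/n^2+\mu/n^3$. Together with $(u-\delta)_+\le u^4/\delta^3$, this proves (a).

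For (b), divide $[0,1]$ into $d$ equal intervals. The value $T^\delta$ is subadditive over them, so (a) and (5) give the first bound. Next, $|S_d(\hat G)-S_d^*|\le T^\delta(\hat G-G)+d\delta$. The Poincaré inequality gives $\mathrm{var}\,S_d(\hat G)\le1/n$, and the second bound follows. ∎

**Proof (Proposition 2).** Put $\varepsilon=3[d/(n\log d)]^{1/5}$. We may assume $\varepsilon\le1/2$, so that $n\ge d/\log d$. Let $m=d/\varepsilon^2$. If $m\le2n$, Lemma 1(b) suffices. Otherwise set
$$K=\lceil\varepsilon^{-3}\rceil,\qquad \ell=\lceil2K(m+n)/n\rceil .$$
Then $\ell\le4Km/n\le(8/243)\log d$. Hence $\varepsilon^{-3}\le K\le\ell\le\log d$ and $20^\ell\le d^{1/8}$. Let $\delta=\varepsilon/d=(md)^{-1/2}$, and let $\Lambda$ be the set of positive multiples of $\delta$ not exceeding $4/d$.

*Step 1: reduction to $A_\lambda(m)$.* Let $\hat G_m$ be the empirical measure of a hypothetical Poisson sample of mean size $m$, with $N$ points. For each of the $K$ possible offsets, divide the ordered sample into complete blocks of length $K$ and at most $2K$ leftover points. Joining two blocks costs at most one cut. So the sum of the block values is within $m\lambda N/K+2K$ of $mT^\lambda(\hat G_m)$. Averaging over offsets gives, for $\lambda\in\Lambda$,
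$$|A_\lambda(m)-ET^\lambda(\hat G_m)|\le m\lambda/K+2K/m\le C\varepsilon.$$
By Jensen's inequality, (6) and Lemma 1(b),
$$T^\lambda(G)\le ET^\lambda(\hat G_m)\le T^{\lambda-\delta}(G)+C\varepsilon.$$
For every $\lambda$ we have $T^\lambda(G)+\lambda d\ge S_d^*$. At $\lambda^*=\lambda_+(G)$ the left side is at most $S_d^*+4/d$, by Proposition 1(a) and $T^\lambda\le M^\lambda_{\sigma\sigma'}+2\lambda$. Since $T^\lambda$ decreases in $\lambda$ and $\Lambda$ meets $[\lambda^*+\delta,\lambda^*+2\delta]$,
$$\Big|\min_{\lambda\in\Lambda}[A_\lambda(m)+\lambda d]-S_d^*\Big|\le C\varepsilon. \tag{7}$$

*Step 2: extrapolation.* For $|\zeta|<1$ put $z=n(1+\zeta)/(1-\zeta)$. The value $z=m$ corresponds to $\zeta_0=(m-n)/(m+n)$. Define
$$f(\zeta)=\Big(\frac{1-\zeta_0}{1-\zeta}\Big)^KA_\lambda(z)=\sum_{j\ge0}f_j\zeta^j,$$
so that $f(\zeta_0)=A_\lambda(m)$. We have $|z|/\mathrm{Re}\,z=|1+\zeta||1-\zeta|/(1-|\zeta|^2)$. On the circle $|\zeta|^2=\zeta_0$, (2) therefore gives $|f(\zeta)|\le2^K(1-\zeta_0)/|1-\zeta|$. By Parseval's identity, $\sum_j|f_j|^2\zeta_0^j\le4^K(1-\zeta_0)$. The Cauchy–Schwarz inequality now yields
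$$\Big|A_\lambda(m)-\sum_{j\le\ell}f_j\zeta_0^j\Big|\le2^K\zeta_0^{\ell/2}\le2^Ke^{-\ell n/(m+n)}\le e^{-K}\le\varepsilon. \tag{8}$$

*Step 3: estimation.* Let $w_1,w_2,\dots$ be the observed weights in covariate order, and put
$$\hat A_\lambda(z)=\frac{(z/n)^{K-1}}{Kn}\sum_{i_1<\dots<i_K}(1-z/n)^{\,i_K-i_1+1-K}\,\tau(w_{i_1},\dots,w_{i_K}).$$
The exponent counts the other observations inside the span of the tuple. The Mecke formula and the Poisson generating function show that $\hat A_\lambda(z)$ is unbiased for (1).

On $|\zeta|=1/5$ we have $|1-z/n|\le1/2$, $|z/n|\le3/2$ and $1-\zeta_0\le|1-\zeta|$. Adding an observation affects only tuples whose span contains it. For index gaps $g_1,\dots,g_{K-1}\ge0$ with sum $g$, there are at most $K+g$ such tuples. Summing $(K+g)2^{-g}$ over all gaps gives at most $K2^K$. So $\hat A_\lambda(z)$ changes by at most $C4^K/n$, and its standard deviation is at most $C4^K/\sqrt n$.

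Define $\hat f_j$ from $\hat A_\lambda$ as $f_j$ was defined from $A_\lambda$. By Cauchy's formula on $|\zeta|=1/5$, it is unbiased with standard deviation at most $C5^j4^K/\sqrt n$. Take
$$\hat S=\min_{\lambda\in\Lambda}\Big[\sum_{j\le\ell}\hat f_j\zeta_0^j+\lambda d\Big].$$
There are at most $4/\varepsilon$ prices. By (7) and (8), $E|\hat S-S_d^*|\le C\varepsilon+C\varepsilon^{-1}20^\ell n^{-1/2}\le C\varepsilon$. ∎

**Lemma 2** *For even $q\ge4$, let $\xi$ have density proportional to $[\sin(x/q)/(x/q)]^q$. Its characteristic function vanishes outside $[-1,1]$. Its even moments of order at most $q/2$ are no larger than those of $N(0,Cq)$.*

**Proof.** The Fourier transform of the density is a $q$-fold convolution of functions supported on $[-1/q,1/q]$. For the moments, note that $\int(\sin y/y)^qdy\ge\kappa/\sqrt q$. Also $|\sin y/y|$ is at most $e^{-y^2/6}$ for $|y|\le\pi$ and at most $1/|y|$ elsewhere. For even $r$ with $2\le r\le q/2$, this gives
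$$E\xi^r\le q^r\big[(Cr/q)^{r/2}+C\sqrt q\,\pi^{-q/2}\big]\le(Crq)^{r/2},$$
where we used $(q/r)^{r/2}\le e^{q/(2e)}$. The $r$th standard normal moment is at least $(r/e)^{r/2}$. ∎

**Lemma 3** *Let $Q_1,\dots,Q_D$ be disjoint intervals of length at most $\mu$, and let $\gamma=(G(Q_i))_{i\le D}$. Let $\Xi=\sum_\alpha\xi_\alpha e_\alpha/\omega_\alpha$, where $(e_\alpha)$ is an orthonormal basis of $\mathbb R^D$, $\omega_\alpha>0$, and the $\xi_\alpha$ are independent variables as in Lemma 2. If $\phi:\mathbb R^D\to\mathbb R$ is $B$-Lipschitz, then $E\phi(\gamma+\Xi)$ has an unbiased estimator that uses only the Poisson observations in $\bigcup Q_i$. Its variance is at most*
$$B^2D\,\frac\mu n\,\exp\Big(\frac\mu n\sum_\alpha\omega_\alpha^2\Big).$$

**Proof.** Let $F(u)=E\phi(u+\Xi)$, and take derivatives in the basis $(e_\alpha)$. Each first derivative of $F$ is bounded by $B$ and has Fourier support in $\prod[-\omega_\alpha,\omega_\alpha]$. Bernstein's inequality states that $\|g'\|_\infty\le\omega\|g\|_\infty$ when $g$ has Fourier support in $[-\omega,\omega]$. It gives
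$$|\partial_{\alpha_1}\cdots\partial_{\alpha_j}F|\le B\,\omega_{\alpha_2}\cdots\omega_{\alpha_j}. \tag{9}$$
Thus $F$ equals its Taylor series, and all series below converge absolutely.

To an observation in $Q_i$ attach the vector $u$ with $i$th entry $W/n$ and other entries zero. The intensity measure $\nu$ of these vectors satisfies $\int u\,d\nu=\gamma$ and $\int uu'\,d\nu\preceq(\mu/n)\,\mathrm{Id}$. Define
$$\hat F=\Big[\prod_{\text{observations}}(1+u\cdot\nabla)\Big]F(0).$$
Expanding the product and applying the Mecke formula gives $E\hat F=\sum_j\nabla^jF(0)[\gamma,\dots,\gamma]/j!=F(\gamma)$.

Expand $\hat F^2$ over pairs of subsets of the sample, and split each pair into its intersection and two disjoint remainders. The sums over the remainders are again Taylor series. Hence
$$E\hat F^2=\sum_{j\ge0}\frac1{j!}\int\big(\nabla^jF(\gamma)[u_1,\dots,u_j]\big)^2\,d\nu^{\otimes j}.$$
The term $j=0$ is $F(\gamma)^2$. For $j\ge1$ the integral is at most $(\mu/n)^j$ times the sum of the squared entries of $\nabla^jF(\gamma)$. By (9), that sum is at most $DB^2(\sum_\alpha\omega_\alpha^2)^{j-1}$. ∎

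**Proof (Proposition 3).** Put $L=(\log d)/4$. Let $D=2^s$ and $d_1$ be the smallest powers of two with $D\ge L^2$ and $d_1\ge d$. Then $s\le C\log\log d$.

Use the order statistics of the first sample to divide $[0,1]$ into $N=d_1D$ right-closed *cells* with nearly equal counts. A cell longer than $4/N$ contains some interval $[i/N,(i+3)/N]$. By Poisson tail bounds, all cells therefore have length at most $4/N$, except with probability $CNe^{-\kappa n/N}$. Since $n/N\ge\kappa\log^2d$, this probability is at most $C\sqrt{d/(n\log d)}$. We condition on cells satisfying the length bound.

Group the cells into $d_1$ leaves of $D$ cells each, and build the binary tree above them. A node $I$ at depth $j$ has length at most $\mu_I=4\cdot2^{-j}$. Let $\hat G$ be the empirical measure of the second sample. Lemma 3 will always be applied to the third.

*Part (a), Step 1: the estimator of each term.* Divide node $I$ into consecutive intervals $Q_1,\dots,Q_D$ containing equal numbers of cells. For $u\in\mathbb R^D$, let $Z_u$ be $\hat G$ restricted to $I$, plus a point mass $u_i-\hat G(Q_i)$ at the right end of each $Q_i$. The map $u\mapsto\phi_I^\lambda(Z_u)$ is $C\sqrt D$-Lipschitz. This is immediate for leaves, and follows from (3) and Proposition 1(c) for other nodes.

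Take the Haar basis of $\mathbb R^D$ and $q=4s$. If $e_\alpha$ has $k_\alpha$ nonzero entries, set
$$\omega_\alpha=\omega\sqrt{k_\alpha},\qquad \omega^2=\frac{nL}{(s+1)\mu_I}.$$
Since $\sum_\alpha k_\alpha=(s+1)D$ and each $Q_i$ has length at most $\mu_I/D$, the exponent in Lemma 3 equals $L$. Conditional on $\hat G$, we obtain an estimator $\hat\phi_I^\lambda$ with mean $\bar\phi_I^\lambda=E_\Xi\phi_I^\lambda(Z_{\gamma+\Xi})$ and variance at most $CD\mu_Ie^L/n$.

Put $\hat M^\lambda_\sigma=\sum_I\hat\phi_I^\lambda$, using $\sigma'=(-1)^d\sigma$ at the root, and let $\bar M^\lambda_\sigma$ be its conditional mean. Estimators at the same depth are conditionally independent, and there are at most $C\log d$ depths. Thus the conditional standard deviation satisfies
$$\mathrm{sd}(\hat M_\sigma^\lambda)\le C\log d\,\sqrt{De^L/n}\le Cd^{1/8}(\log d)^2/\sqrt n. \tag{10}$$

*Step 2: the size of the perturbation.* On $I$, write $Z_{\gamma+\Xi}=G+\Delta_1+\Delta_2$, where $\Delta_1=Z_\gamma-G$ and $\Delta_2$ consists of the point masses $\Xi_i$. Set
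$$\delta_I=C_1s^2\sqrt{\mu_I/(nL)},$$
with $C_1$ a large absolute constant.

The measure $\Delta_1$ has zero mass on each $Q_i$. Its value on an interval therefore comes from at most two partially covered $Q_i$. For disjoint intervals this gives $\sum_l|\Delta_1(J_l)|^4\le C\sum_iV(Q_i)$. By Lemma 1(a) and $D\ge L^2$,
$$E\chi_{\delta_I/2}(\Delta_1)\le C\delta_I^{-3}\mu_I^2/(Dn^2)\le C\delta_I.$$

A sum of consecutive entries of $\Xi$ involves at most $2s+1$ of the $\xi_\alpha$, each with coefficient at most $1/\omega$ in absolute value. The $\xi_\alpha$ are independent and symmetric, so Lemma 2 bounds the $(2s)$th moment of this sum by that of $N(0,Cs^2/\omega^2)$. Its $L_{2s}$ norm is thus at most $Cs^{3/2}/\omega\le\delta_I/4$. There are at most $D^2=2^{2s}$ such sums. Using $(u-t)_+\le t(u/t)^{2s}$ with $t=\delta_I/2$, we get $E\chi_{\delta_I/2}(\Delta_2)\le\delta_I/2$.

Let $\beta_I=\delta_I+E_\Xi\chi_{\delta_I}(\Delta_1+\Delta_2)$ and $\beta=\sum_I\beta_I$. These quantities do not depend on $\lambda$. Let $\delta$ be the common value of $\delta_I$ at the leaves. Summing the geometric series over depths gives
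$$\beta\ge d\delta,\qquad E\beta\le Cd\delta\le Cs^2\sqrt{d/(nL)}. \tag{11}$$

*Step 3: the bias.* Let $\lambda\ge2\delta$. At a leaf, (5) and (6) give
$$\phi_I^{\lambda+\delta}(G)-C\beta_I\le\bar\phi_I^\lambda\le\phi_I^{\lambda-\delta}(G)+C\beta_I.$$
The same bounds hold at every other node, by (3), (5), Proposition 1(c) and $\delta\le\delta_I$. Summing and using (4),
$$M^{\lambda+\delta}_{\sigma\sigma'}(G)-C\beta\le\bar M_\sigma^\lambda\le M^{\lambda-\delta}_{\sigma\sigma'}(G)+C\beta. \tag{12}$$

*Step 4: the price.* Put $\rho=\sqrt{(\log d)/n}$. Let $\Lambda_\sigma$ consist of the multiples of $\delta$ that are at least $2\delta$ and lie within $\rho+3\delta$ of $\lambda_\sigma(\hat G)$. It has at most $C\sqrt d\log d$ elements. Define
$$\tilde S=\max_\sigma\min_{\lambda\in\Lambda_\sigma}[\hat M_\sigma^\lambda+\lambda d],\qquad \hat S=\min\{\tilde S,S_d(\hat G)\}.$$
Let $\eta$ be the largest value of $|\hat M_\sigma^\lambda-\bar M_\sigma^\lambda|$ on the two grids. Bounding $\eta^2$ by the sum of squares and using (10),
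$$E\eta\le Cd^{3/8}(\log d)^{5/2}/\sqrt n\le C\sqrt{d/(n\log d)}.$$

By (12) and Proposition 1(a), we always have $\tilde S\ge S_d^*-C\beta-\eta$. Evaluating $\hat G$ at an optimal rule gives $E[S_d^*-S_d(\hat G)]_+\le n^{-1/2}$. These two facts bound the downward error of $\hat S$.

If $\|\hat G-G\|\le\rho$, Proposition 1(b) shows that each $\Lambda_\sigma$ meets $[\lambda_\sigma(G)+2\delta,\lambda_\sigma(G)+3\delta]$. Then (12) gives $\tilde S\le S_d^*+C\beta+\eta$. By Lemma 1(a), the opposite event has probability at most $C/\log^2d$. On that event we use $\hat S\le S_d(\hat G)$. Lemma 1(b) and the Cauchy–Schwarz inequality bound its contribution to the upward error by $C\sqrt{d/n}/\log d$. Together with (11), this proves (a).

*Part (b).* Fix a rule as in Condition 2. Then $S_d^*=|G|([0,1])$, where $|G|$ is the total variation measure. Continue the binary tree for $s$ levels below the leaves, down to the cells. With $\psi(u_1,u_2)=|u_1|+|u_2|-|u_1+u_2|$,
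$$S_d^*=\sum_{\text{leaves}}|G(I)|+\sum_{j=0}^{s-1}\sum_{I\text{ at level }j}\psi\big(G(I_1),G(I_2)\big)+\sum_{\text{cells}}\big[|G|(Q)-|G(Q)|\big], \tag{13}$$
where level 0 consists of the leaves. Put $\epsilon_j=2^{-j/2}(ndL)^{-1/2}$. We estimate each of the three sums with expected error at most $Cd\epsilon_0$.

For the first sum, apply Lemma 3 in dimension one to $|u|$, with $q=8$ and $\omega_1=1/(2\epsilon_0)$. The bias is at most $C\epsilon_0$ per leaf.

At level $j$ of the second sum, apply it in dimension two to $(\psi-2^{j/4}\epsilon_j)_+$, with $q=8$ and $\omega_1=\omega_2=1/(2\epsilon_j)$. At most $d$ intervals contain a sign change, and each has bias at most $C2^{j/4}\epsilon_j$. On every other interval $\psi(G(I_1),G(I_2))=0$, so the fourth moment of $\Xi$ bounds the bias by $C2^{-3j/4}\epsilon_j$. There are $2^jd_1$ intervals, so the total bias at level $j$ is at most $C2^{-j/4}d\epsilon_0$. These bounds are summable.

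In all these applications the exponent in Lemma 3 is at most $L$. The combined standard deviation is therefore at most $Cs\sqrt{e^L/n}\le Cd\epsilon_0$.

Estimate each term in the last sum of (13) by $T^{2\epsilon_0}(\hat G,Q)-|\hat G(Q)|$, which is nonnegative. Write $\chi_Q$ for $\chi_{\epsilon_0}(\hat G-G)$ on $Q$. Suppose first that $Q$ contains no sign change, say $G\ge0$ there. A nonconstant rule has at least as many cuts as negative intervals, so the estimate is at most $2\chi_Q$, while its target is zero. If $Q$ contains $k\ge1$ sign changes, (5) and (6) bound the error by $C(k\epsilon_0+\chi_Q)$. By Lemma 1(a), the total expected error is at most
$$Cd\epsilon_0+C\,dD\,\epsilon_0^{-3}(dDn)^{-2}=Cd\epsilon_0(1+L^2/D)\le Cd\epsilon_0.\qquad∎$$

**Proof (Proposition 4).** Take $W=Y$.

Part (a) uses the moment matching argument of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Let $K=\lceil4\log d\rceil$. By Bernstein's approximation theorem, every polynomial of degree $K$ differs from $|u|$ by at least $\kappa/K$ somewhere on $[-1,1]$. By duality, there are two distributions on $[-1,1]$ whose first $K$ moments agree and whose mean absolute values differ by at least $\kappa/K$.

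Draw $U_1,\dots,U_d$ independently from one of these distributions. Let $X$ be uniform on $\{1,\dots,d\}$, and set $E[Y\mid X=i]=\rho U_i$, where $\rho^2=Kd/(20n)\le1$. Condition 2 holds, and $S_d^*=\rho d^{-1}\sum_i|U_i|$. Its means under the two priors differ by at least $\kappa\rho/K$, and its standard deviations are at most $\rho/\sqrt d$.

Consider a Poisson sample of mean size $2n$. At a support point with conditional mean $\theta$, the likelihood ratio against conditional mean zero is $\prod(1+\theta Y)$, over the observations at that point. Two such ratios have inner product $\exp(2n\theta\theta'/d)$. Expanding the exponential shows that the two mixture likelihood ratios have squared $L_2$ distance at most
$$4\sum_{j>K}\frac{(K/10)^j}{j!}\le C(e/10)^K\le Cd^{-5}.$$
The data at the $d$ support points are independent, and the Poisson sample contains $n$ observations except with probability $e^{-\kappa n}$. So the two mixture laws of an $n$-sample are within $1/2$ in total variation. Every estimator therefore has risk at least $\kappa\rho/K-\rho/\sqrt d$ under one of the priors. This proves (a).

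For (b) we use the following result of Valiant and Valiant (2011). There are $\varepsilon_0,\kappa_0>0$ such that, for large $d$, estimating the total variation distance between two unknown distributions on $d$ points, to within $\varepsilon_0$ with probability $2/3$, is impossible with fewer than $\kappa_0d/\log d$ draws from each.

Given distributions $P_+$ and $P_-$ on $\{1,\dots,d\}$, let $Y$ be a fair sign. With probability $\pi=\min\{1,\kappa_0/(3A)\}$ draw $X$ from $P_Y$, and otherwise set $X=0$. Every rule on these $d+1$ points has at most $d$ sign changes. So Condition 2 holds and $S_d^*=\pi\,\mathrm{TV}(P_+,P_-)$.

A sample of size $n\le Ad/\log d$ can be simulated from $2\pi Ad/\log d$ draws of each distribution, except with probability tending to zero. If $R_0(n,d)<\pi\varepsilon_0/4$ for some large $d$, Markov's inequality would contradict the quoted result. ∎

## References

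[1] Blais, E., R. Ferreira Pinto Jr. and N. Harms (2021), VC Dimension and Distribution-Free Sample-Based Testing, Proceedings of STOC.

[2] Blum, A. and L. Hu (2018), Active Tolerant Testing, Proceedings of COLT.

[3] Cai, T.T. and M.G. Low (2011), Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional, Annals of Statistics, 39, 1012-1041.

[4] Cohen-Steiner, D., H. Edelsbrunner and J. Harer (2007), Stability of Persistence Diagrams, Discrete and Computational Geometry, 37, 103-120.

[5] Devroye, L., L. Györfi and G. Lugosi (1996), A Probabilistic Theory of Pattern Recognition, Springer: New York.

[6] Efron, B. and R. Thisted (1976), Estimating the Number of Unseen Species: How Many Words Did Shakespeare Know?, Biometrika, 63, 435-447.

[7] Elliott, G. and R.P. Lieli (2010), Predicting Binary Outcomes, working paper, June. Published in Journal of Econometrics (2013), 174, 15-26.

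[8] Good, I.J. and G.H. Toulmin (1956), The Number of New Species, and the Increase in Population Coverage, When a Sample Is Increased, Biometrika, 43, 45-63.

[9] Jiao, J., Y. Han, I. Fischer-Hwang and T. Weissman (2017), Estimating the Fundamental Limits Is Easier than Achieving the Fundamental Limits, arXiv:1707.01203.

[10] Kong, W. and G. Valiant (2018), Estimating Learnability in the Sublinear Data Regime, arXiv:1805.01626.

[11] Kruk, L., J. Lehoczky, K. Ramanan and S. Shreve (2007), An Explicit Formula for the Skorokhod Map on [0,a], Annals of Probability, 35, 1740-1768.

[12] Last, G. and M. Penrose (2017), Lectures on the Poisson Process, Cambridge University Press.

[13] Lépingle, D. (1976), La variation d'ordre p des semi-martingales, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 36, 295-316.

[14] Lepski, O., A. Nemirovski and V. Spokoiny (1999), On Estimation of the $L_r$ Norm of a Regression Function, Probability Theory and Related Fields, 113, 221-253.

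[15] Orlitsky, A., A.T. Suresh and Y. Wu (2016), Optimal Prediction of the Number of Unseen Species, Proceedings of the National Academy of Sciences, 113, 13283-13288.

[16] Stefanski, L.A. and R.J. Carroll (1990), Deconvoluting Kernel Density Estimators, Statistics, 21, 169-184.

[17] Su, J.-H. (2021), Model Selection in Utility-Maximizing Binary Prediction, Journal of Econometrics, 223, 96-124. arXiv:1903.00716.

[18] Valiant, G. and P. Valiant (2011), The Power of Linear Estimators, Proceedings of FOCS.

[19] Xiao, X., G. Wang and J. Gehrke (2011), Differential Privacy via Wavelet Transforms, IEEE Transactions on Knowledge and Data Engineering, 23, 1200-1214.
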